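# An Exponential Barrier for Query-decision Regression from Shortest Path to Minimum Steiner Tree with Subquadratic Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can Steiner trees be predicted in a graph with hidden weights, after seeing far fewer shortest paths than there are node pairs? We study this question in the worst case over undirected $n$-node graphs. The objective, due to Tong, Zhao and Samizadeh, is the expected ratio of optimal cost to predicted cost. The $k$-terminal test queries have an unknown distribution, and the training queries are distributed exactly as their root–terminal pairs. Fix $k$ and $0<\delta<1$, and let $n\to\infty$. We prove that the best value attainable from $n^{1+\delta}$ samples is $e^{-\Theta(k)}$, with constants depending on $\delta$, whereas $\omega(n^2)$ samples give $1/(k-1)$. The reverse shift, from trees to paths, has value $k^{-1+o(1)}$ in both regimes. For paths without a shift, the value follows the staircase $1,1/3,1/5,\dots$, with steps at the extremal sizes of graphs of large girth.

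## 1 Introduction

Records of good decisions carry information about the system in which they were made, even when no cost is recorded. Tong, Zhao and Samizadeh [12] proposed to use such records from one optimization problem to solve another, and called this *query-decision regression with task shifts* (QRTS). For shortest paths and Steiner trees, they showed that their hypothesis space contains a good model once its dimension is large. Their analysis does not address how many samples are needed to find one. Their experiments use at most 2400 samples on graphs with about 500 to 1000 nodes, far fewer than the number of node pairs.

**QRTS with Subquadratic Samples.** Without a task shift, Tong [11] gave a PAC-Bayesian bound in terms of the learned weights. For linear objectives with $d$ parameters and optimal demonstrations, Daniely and Shalev-Shwartz [3] obtained a sample bound linear in $d$. Fatemi et al. [4] recently showed that the optimal probability of missing the best decision after $N$ samples is $\Theta(d/N)$. Here $d$ is the number of edges, which can be quadratic in $n$. These results do not determine how good a prediction can be when $N\ll n^2$. Spanners [1] and distance oracles [10] give reason for hope, since $O(n^{1+1/t})$ edges preserve all distances, and hence all Steiner costs, within a factor $2t-1$. Their constructions, however, read the weights.

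**Contribution.** We analyze this regime over all learners, assuming that path queries are the root–terminal pairs of tree queries. The table gives the best worst-case value of the objective of [12] as $n\to\infty$. Larger is better, and hidden constants depend on $\delta$.

| Source to target | $N=n^{1+\delta}$, $0<\delta<1$ | $N=\omega(n^2)$ |
|---|---|---|
| Path-to-Path | $1/3$ for $\delta>1/2$; $1/5$ for $1/3<\delta<1/2$; see Theorem 1 | $1$ |
| Tree-to-Path | $k^{-1+o(1)}$ | $k^{-1+o(1)}$ |
| Path-to-Tree | $e^{-\Theta(k)}$ | $1/(k-1)$ |

The main result is the entry $e^{-\Theta(k)}$ (Theorems 3 and 5). No hypothesis space or training method avoids this loss. Even if the test distribution is known, the value is $O(e^{-c\sqrt k})$ (Theorem 4). Proofs are in the appendix.

## 2 Preliminaries

The learner knows an undirected graph $G$ with at most $n$ nodes, but not its positive edge weights $w$. For a stochastic graph as in [12], $w$ is the vector of mean weights. A query $x$ is a tuple of distinct nodes in one component, and a decision is an edge set $y$ connecting them. Let $\mathrm{opt}(x)$ be the least weight of a decision. The *quality* of $y$ is $\mathrm{opt}(x)/w(y)$. Throughout, $k\ge2$ is fixed and $m=k-1$.

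**Definition 1 (Matched Queries).** A path query is a pair of nodes. A tree query is a tuple $x=(x_0;x_1,\dots,x_m)$ with root $x_0$. Distributions $\mu$ on path queries and $\nu$ on tree queries are *matched* if $(x_0,x_j)\sim\mu$ when $x\sim\nu$ and $j$ is uniform in $[m]$.

For example, one observes routes from servers to single clients, and must then connect a server to a group of clients from the same population.

**Definition 2 (Minimax Value).** An instance consists of $G$, $w$ and matched $\mu,\nu$. A possibly randomized learner receives $G$ and $N$ iid source queries, each with an optimal decision. It then answers one independent target query. The *value* is
$$\mathcal L(n,N)=\sup_{\text{learner}}\ \inf_{\text{instance}}\ \mathbb E[\text{quality}].$$
We write $\mathcal L_{PP}$, $\mathcal L_{TP}$ and $\mathcal L_{PT}$ for Path-to-Path, Tree-to-Path and Path-to-Tree. Path-to-Path involves only an arbitrary $\mu$.

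This is Eq. (3) of [12], averaged over the training set. All limits are taken as $n\to\infty$ with $N=N(n)$.

**Remark 1 (Technical Challenge).** An edge that occurs in no sample may be arbitrarily expensive, so a new pair must be served by a detour through old paths. Their costs are also unknown. A tree query needs $m$ detours, and a single expensive one ruins the prediction. The learner may correlate its detours so that they succeed together. An impossibility proof must defeat every such correlation while keeping the queries exactly matched.

## 3 A Warm-up: Predicting Paths

Let $\mathrm{ex}_t(n)$ be the largest number of edges in a simple $n$-node graph with no cycle of length at most $2t$. It is known that $\mathrm{ex}_t(n)=O(n^{1+1/t})$, and that this order is attained for $t=1,2,3,5$ [5].

View the training queries and the test query as edges of a multigraph. Our learner packs short cycles into this multigraph and answers with the rest of the cycle that contains the test query. This combines short cycle decomposition [2] with leave-one-out prediction [6].

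**Theorem 1.** *Fix an integer $t\ge1$. If $N/\mathrm{ex}_t(n)\to\infty$, then $\liminf\mathcal L_{PP}\ge 1/(2t-1)$. If $N/\mathrm{ex}_t(n)\to0$, then $\limsup\mathcal L_{PP}\le1/(2t+1)$.*

Thus $\mathcal L_{PP}\to1/(2t+1)$ whenever $\mathrm{ex}_{t+1}(n)\ll N\ll \mathrm{ex}_t(n)$. For this objective, the spanner trade-off survives without any access to the weights. The same learner handles tree samples.

**Theorem 2.** *If $N/\mathrm{ex}_t(n)\to\infty$, then $\liminf\mathcal L_{TP}\ge 1/((2t-1)m)$. For every $N$, $\limsup\mathcal L_{TP}\le(1+\ln m)/m$.*

## 4 A Probabilistic Perspective: Predicting Trees

### 4.1 Overall Limits

One might expect $m$ detours to cost only another factor of $m$. The actual loss is exponential.

**Theorem 3.** *Fix $0<\delta<1$. If $N\le n^{1+\delta}$, then*
$$\limsup \mathcal L_{PT}\le e^{-(1-\delta)(k-1)/6}.$$

The hard distribution $\nu$ in Theorem 3 depends on the weights. A superpolynomial loss remains without this dependence.

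**Theorem 4.** *For every $0<\delta<1$ there are $C,c>0$ such that, if $N\le n^{1+\delta}$, the limit superior of the value is at most $Ce^{-c\sqrt k}$ in both of the following settings:*

**a)** *Path-to-Tree with $\nu$ known to the learner;*

**b)** *Tree-to-Tree, where source and target have the same known distribution and the sampled trees are only required to be $\alpha$-approximate, for any fixed $\alpha>1$.*

### 4.2 Instance Design

Both theorems use the following graph $H$. Let $q=\lfloor1/(1-\delta)\rfloor+1$. Take disjoint sets $A_1,\dots,A_m$ of $K$ *directions* each, with union $A$. The *coordinates* are $\Omega=\mathbb Z_q^A\times[s]$, and $D=|\Omega|$. The first component of $h\in\Omega$ is its *type*, with symbols $h_a$ for $a\in A$. Direction $a$ *freezes* the set $F_a=\{h:h_a=0\}$, which has size $D/q$.

The nodes of $H$ are the *centers* $c\in\{0,1\}^\Omega$ and the *clients* $(a,z)\in A\times\{0,1\}^\Omega$. Center $c$ is adjacent to client $(a,z)$ if $c$ and $z$ agree on $F_a$. The distribution $\mu$ is uniform on adjacent center–client pairs.

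The weights encode a hidden lexicographic order. Given coordinates $h^1,\dots,h^M$ and bits $b_1,\dots,b_M$, put
$$\sigma_i(c)=c(h^i)\oplus b_i,\qquad \ell(c)=\sum_{i=1}^M2^{M-i}\sigma_i(c).\tag{1}$$
Every edge at $c$ has weight $W^{\ell(c)}$, where $W$ is large. Each edge is the unique shortest path between its ends, because any other path from $c$ starts with an edge of the same weight. The samples therefore reveal nothing about the order.

A tree query consists of a center and $m$ adjacent clients. With few samples, the learner must attach each client through a very different center. Whether that center is more expensive is decided by the first listed coordinate where the two differ. The learner would like one coordinate to decide for many clients. We choose $\nu$ so that, among a hidden set of about $m/q$ clients, a coordinate deciding for two of them always decides against the learner.

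### 4.3 A Matching Learner

Cycle packing does well on average, but it may always fail on particular pairs, and every tree query may contain such a pair. We need detours that give almost every pair a chance, whatever the weights are.

For a list $e_1,\dots,e_R$ of node pairs and $z\in(0,\infty)^R$, let $Z$ be the symmetric matrix with $Z_{uv}=\sum_{i:e_i=\{u,v\}}z_i$. Choose $z$ to solve
$$\max\ \sum_i\ln z_i\quad\text{s.t.}\quad \operatorname{tr}Z^{2t}=1.\tag{2}$$
A closed walk of length $2t$ is specified by its starting node and its edge indices $i_1,\dots,i_{2t}$. Give it probability $z_{i_1}\cdots z_{i_{2t}}$. These probabilities sum to $\operatorname{tr}Z^{2t}=1$.

**Algorithm 1.** Split the samples into $m$ batches of size $\lfloor N/m\rfloor$. For each $j\in[m]$:

1. Insert $(x_0,x_j)$ at a uniformly random position $i$ among the queries of batch $j$.
2. Solve (2), and draw a closed walk conditioned on $i_1=i$.
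3. If $i$ occurs again in the walk, stop and return any decision. Otherwise, collect the sampled paths for $i_2,\dots,i_{2t}$.

Return the union of the collected paths.

**Theorem 5.** *Fix an integer $t\ge1$. If $N=\omega(n^{1+1/t})$, then Algorithm 1 gives $\liminf\mathcal L_{PT}\ge e^{-4t(k-1)}$. If $N=\omega(n^2)$, then $\mathcal L_{PT}\to1/(k-1)$.*

The second statement is elementary and is included for comparison. For $N=\lfloor n^{1+\delta}\rfloor$, Theorem 3 and Theorem 5 with $t=\lfloor1/\delta\rfloor+1$ give
$$e^{-8(k-1)/\delta}-o(1)\ \le\ \mathcal L_{PT}\ \le\ e^{-(1-\delta)(k-1)/6}+o(1).$$

**Remark 2 (Realizability vs Learnability).** Theorem 3 applies to QRTS-P and to QRTS-D of any dimension. Thus the existence of a good hypothesis [12, Theorem 2] cannot be turned into a worst-case guarantee of $1/\mathrm{poly}(k)$ from $n^{1+\delta}$ path samples. The experiments in [12] also find Path-to-Tree harder than Tree-to-Path. Their graphs are sparse, however, so our bounds do not explain those measurements.

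## 5 Future Directions

The dependence of the exponent on $\delta$ remains open. When $\nu$ is known, we only place the Path-to-Tree value between $e^{-O(k)}$ and $e^{-\Omega(\sqrt k)}$. Our impossibility results also leave two settings open: Tree-to-Tree with exactly optimal samples, and Path-to-Tree where a source query is a uniform pair of terminals instead of a root–terminal pair.

# Technical Appendix

## A Proofs

Call a learner *restricted* if it outputs only edges that occur in its sampled decisions. Its quality is zero if the output does not connect the query. The following lemma reduces all our impossibility results to restricted learners.

**Lemma 1.** *Consider a finitely supported random instance on a fixed graph $H$ with $n_0$ nodes, in which every source query has a unique optimal decision. Suppose that every restricted learner has expected quality at most $v$. Then $\mathcal L(n,N)\le v+1/\kappa$ for all integers $\kappa\ge2$ and $n\ge(\kappa+1)n_0$. The same holds for $\alpha$-approximate samples if each source query instead has a prescribed tree of approximation ratio strictly below $\alpha$.*

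*Proof.* Construct $G$ as follows. Join each node $u$ to new nodes $u^1,\dots,u^\kappa$ by edges of weight $\tau$. Orient $H$ arbitrarily, and replace each edge $uu'$ by the $\kappa$ undirected copies $u^iu'$. One copy, chosen uniformly and independently, is *true* and has weight $w(uu')$. The others have weight $\Lambda$.

For large $\Lambda$, contracting the added stars maps each decision in $G$ to one in $H$ of no greater weight. Hence
$$\mathrm{opt}_H\le \mathrm{opt}_G\le\mathrm{opt}_H+\kappa n_0\tau.$$
Lift a sampled tree by taking its true copies and the unique minimal set of star edges that joins them and the terminals. For small $\tau$ and large $\Lambda$, the lift is the unique optimum in $G$, or is $\alpha$-approximate, respectively.

The lifted samples do not depend on which copies of unsampled edges are true. If a learner on $G$ uses a copy of an unsampled edge, that copy therefore has weight $\Lambda$ with conditional probability $1-1/\kappa$. Its remaining outputs can be simulated by a restricted learner on $H$ that draws the true copies itself. Thus its expected quality is at most $v+1/\kappa$, up to an error that vanishes uniformly as $\tau\to0$ and $\Lambda\to\infty$. ∎

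### A.1 Proof of Theorem 1

Insert the test query at a uniformly random position among the training queries. The resulting list is iid and independent of that position. By a fixed rule, repeatedly remove cycles of length at most $2t$ from the query multigraph, counting two parallel edges as a cycle. At most $\mathrm{ex}_t(n)$ edges remain. If the test query lies on a removed cycle, output the union of the sampled paths of the other queries on that cycle. Otherwise output any decision.

Consider a removed cycle whose queries have optimal costs $d_1,\dots,d_l$, with sum $S$. By convexity of $y\mapsto y/(1-y)$, their average quality is at least
$$\frac1l\sum_i\frac{d_i}{S-d_i}\ge\frac1{l-1}\ge\frac1{2t-1}.$$
Hence $\mathcal L_{PP}\ge\bigl(1-\mathrm{ex}_t(n)/(N+1)\bigr)/(2t-1)$.

For the converse, fix $\kappa$. Restrict an extremal graph to a random set of $\lfloor n/(\kappa+1)\rfloor$ nodes, and keep the edges of a maximum cut. Some outcome is a bipartite graph $H$ with $\Omega(\mathrm{ex}_t(n)/\kappa^2)$ edges and girth at least $2t+2$. Use unit weights, and let $\mu$ be uniform on the edges. With probability $1-o(1)$ the test edge is unsampled, and a restricted learner then needs at least $2t+1$ edges. Apply Lemma 1 and let $\kappa\to\infty$. ∎

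### A.2 Proof of Theorem 2

From each sampled tree, take the path between $x_0$ and $x_j$ for an independent uniform $j$. Cut this path at its interior terminals and at the branching nodes of the tree. All leaves of the tree are terminals, so each cut node accounts for a distinct terminal other than $x_0$ and $x_j$. Hence there are at most $m$ segments.

Deleting a segment and adding a shortest $x_0$–$x_j$ path keeps all terminals connected. By optimality, each segment weighs at most $\mathrm{opt}(x_0,x_j)$. We thus have $m$-approximate paths for $N$ iid queries from $\mu$, and the learner of A.1 loses at most another factor of $m$.

For the converse, let $H$ be the path $x_0x_1\cdots x_m$ with unit weights, together with chords $x_0x_j$ of weight $1+\epsilon$ for $j\ge2$. The only tree query is $(x_0;x_1,\dots,x_m)$, and its unique optimum is the path. A restricted learner has quality at most $(1+\epsilon)/j$ on $(x_0,x_j)$. Average over $j$, apply Lemma 1, and let $\epsilon\to0$ and $\kappa\to\infty$. ∎

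### A.3 Proof of Theorem 3

A *$\lambda$-noisy copy* of $r\in\mathbb Z_q^A$ is obtained by resampling each symbol uniformly, independently with probability $\lambda$. We use the following consequence of reverse hypercontractivity.

**Lemma 2 ([7], Theorem 1.14 with Corollary 1.9).** *Let $r$ be uniform in $\mathbb Z_q^A$, and let $g$ be a $\lambda$-noisy copy of $r$. If $S,T\subseteq\mathbb Z_q^A$ both have density at least $\epsilon$, then $\Pr[r\in S,\ g\in T]\ge\epsilon^{4/\lambda}$.*

**Parameters.** We have $1/q<1-\delta$ and $q\le2/(1-\delta)$. Choose $\gamma\in(0,1/2)$ whose binary entropy satisfies $\mathrm{ent}(\gamma)<1-\delta-1/q$. Fix $\kappa$ and $0<\epsilon\le\gamma/2$, and set
$$\lambda=\frac1{2m},\qquad\beta=\epsilon^{4/\lambda},\qquad W=\frac m\epsilon.$$
Choose $M$ with $(1-\beta\gamma/4)^M\le\epsilon$. The constant $K$ is chosen after $M$, in Step 2. Finally, take the largest $s$ with $(\kappa+1)(mK+1)2^D\le n$. Then $n=O(2^D)$.

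**Step 1: What a restricted learner must do.** The test query will be $(c;u_1,\dots,u_m)$, where $u_j$ is a neighbor of $c$ with direction $a_j\in A_j$. It is independent of the samples, whose distribution does not depend on the weights.

The graph has $mK2^{(2-1/q)D}$ edges, and a Hamming ball of radius $\gamma D$ contains at most $2^{\mathrm{ent}(\gamma)D}$ centers. So the probability that a sampled edge joins some $u_j$ to a center within distance $\gamma D$ of $c$ is
$$O\bigl(N\,2^{(\mathrm{ent}(\gamma)-2+1/q)D}\bigr)=o(1).$$
Outside this event, an output of positive quality contains a sampled edge $c_ju_j$ for each $j$, and the sets $L_j=\{h:c_j(h)\ne c(h)\}$ satisfy
$$|L_j|\ge\gamma D,\qquad L_j\cap F_{a_j}=\emptyset.\tag{3}$$
Write $\sigma_i=\sigma_i(c)$, and let $\tau_j$ be the first $i$ with $h^i\in L_j$. If $\tau_j\le M$ and $\sigma_{\tau_j}=0$, then $\ell(c_j)>\ell(c)$ by (1). The star at $c$ shows that the optimum is at most $mW^{\ell(c)}$. Therefore
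$$\tau_j\le M\text{ and }\sigma_{\tau_j}=0\text{ for some }j\quad\Longrightarrow\quad\text{quality}\le m/W.\tag{4}$$

**Step 2: The random instance.** Draw $r$ uniformly from $\mathbb Z_q^A$. Given $r$, draw $h^1,\dots,h^M$ independently. Each has a $\lambda$-noisy copy of $r$ as its type and a uniform index in $[s]$. Draw the bits $b_i$ independently and uniformly. Let $\theta$ denote all these choices.

The *profile* of direction $a$ is $P_a=(r_a,h^1_a,\dots,h^M_a)$. The profiles are iid, and their law $\rho$ has full support on $\mathbb Z_q^{M+1}$.

For $\sigma\in\{0,1\}^M$, define a joint law $\rho_\sigma$ of $m$ profiles. Their initial symbols are iid uniform. Independently for each $i\in[M]$, choose the set of profiles whose $i$-th noisy symbol is resampled:

- If $\sigma_i=0$, include each $j\in[m]$ independently with probability $\lambda$.
- If $\sigma_i=1$, take each singleton $\{j\}$ with probability $\lambda$, and the empty set with probability $1/2$.

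Every marginal of $\rho_\sigma$ equals $\rho$. Let $\phi_\sigma=\rho_\sigma/\rho^{\otimes m}$.

Call $\theta$ *typical* if, in every $A_j$, the frequency of every profile $P$ lies between $(1-\epsilon)^{1/m}\rho(P)$ and $(1-\epsilon)^{-1/m}\rho(P)$. By the law of large numbers, we can fix $K$ so that $\theta$ is typical with probability at least $1-\epsilon$.

For a typical $\theta$ and a center $c$, define a measure on $A_1\times\dots\times A_m$ by
$$\psi(a_1,\dots,a_m)=(1-\epsilon)K^{-m}\,\phi_{\sigma(c)}(P_{a_1},\dots,P_{a_m}).$$
If all frequencies equaled $\rho$, each marginal of $\psi$ would be constantly $(1-\epsilon)/K$. By typicality, each marginal lies pointwise between $(1-\epsilon)^2/K$ and $1/K$. Hence $\psi$ has mass $1-\Delta$ with $0\le\Delta\le2\epsilon$. Let $d_j\ge0$ be $1/K$ minus its $j$-th marginal. If $\Delta>0$, add $\Delta^{1-m}\prod_jd_j(a_j)$ to $\psi$. The result is a probability measure $\bar\psi$ with exactly uniform marginals. For atypical $\theta$, let $\bar\psi$ be uniform.

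To draw from $\nu$, choose $c$ uniformly and $(a_1,\dots,a_m)\sim\bar\psi$. Then choose each $u_j$ independently and uniformly among the neighbors of $c$ with direction $a_j$. For every $\theta$, this $\nu$ is matched with $\mu$.

**Step 3: A change of measure.** Start from the law under which $\theta$, a uniform $c$ and a uniform $a=(a_1,\dots,a_m)$ are independent. Let $\mathbb P^*$ have density $\phi_{\sigma(c)}(P_{a_1},\dots,P_{a_m})$ with respect to this law. Generate the clients and samples as before.

The true joint law is at most $\mathbb P^*$ plus a measure of mass $3\epsilon$. Since quality lies in $[0,1]$, we may work under $\mathbb P^*$ at an additive cost of $3\epsilon$.

Condition on $(c,a)$. Before the change of measure, $\sigma$ is uniform and independent of the profiles and indices, because the $b_i$ are uniform. The density only replaces the law of the $m$ test profiles by $\rho_\sigma$. Thus the following hold under $\mathbb P^*$.

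- The vector $r$ is uniform.
- Given $r$, the pairs $(\sigma_i,h^i)$ are iid. The bit $\sigma_i$ is uniform, and $h^i$ has conditional law $Q_{\sigma_i}$.
- The law $Q_0$ is the original noisy law. Under $Q_1$, the directions $a_1,\dots,a_m$ follow the singleton rule, so at most one of them is resampled.

Since $(1-\lambda)^m\ge1/2$, every resampling set is at most twice as likely under the singleton rule as under the independent rule. Hence
$$Q_1\le2Q_0.\tag{5}$$
Given $(c,a)$, the clients, the samples and the learner's coins are independent of $\theta$. We condition on them too, and so treat $L_1,\dots,L_m$ as fixed sets satisfying (3).

**Step 4: The list meets every $L_j$.** Let $T_j$ be the set of types of which $L_j$ contains at least $\gamma s/2$ coordinates. By (3), $T_j$ has density at least $\gamma/2\ge\epsilon$. By Lemma 2, for all but an $\epsilon$ fraction of vectors $r$, a noisy copy of $r$ lies in $T_j$ with probability at least $\beta$. For those $r$ we have $Q_0(L_j)\ge\beta\gamma/2$, so each $h^i$ lies in $L_j$ with probability at least $\beta\gamma/4$. Consequently,
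$$\mathbb P^*[\tau_j>M\text{ for some }j]\le2m\epsilon.\tag{6}$$

**Step 5: Comparisons are won one at a time.** Fix $r$, and extend $(\sigma_i,h^i)$ to an infinite iid sequence. Every $\tau_j$ is then finite almost surely, since $Q_0$ has full support. Let $J=\{j:r_{a_j}=0\}$. We claim that for every $I\subseteq J$,
$$\mathbb P^*[\sigma_{\tau_j}=1\text{ for all }j\in I\mid r]\le(2/3)^{|I|}.$$

We use induction on $|I|$, the empty case being trivial. Let $\tau$ be the first $i$ with $h^i\in L=\bigcup_{j\in I}L_j$. The event requires $\sigma_\tau=1$. By (5), this has probability
$$\frac{Q_1(L)}{Q_0(L)+Q_1(L)}\le\frac23.$$
If $j\in I$ and $h^\tau\in L_j$, then $h^\tau_{a_j}\ne0=r_{a_j}$ by (3), so direction $a_j$ was resampled. When $\sigma_\tau=1$, this can hold for only one $j$. The other $|I|-1$ sets have therefore not yet been met, and the sequence after $\tau$ is a fresh iid sequence. The claim follows.

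Since $|J|$ is binomial with parameters $m$ and $1/q$,
$$\mathbb E\,(2/3)^{|J|}=\Bigl(1-\frac1{3q}\Bigr)^m\le e^{-(1-\delta)m/6}.$$
Together with (4), (6) and Step 3, this bounds the expected quality of every restricted learner by
$$e^{-(1-\delta)m/6}+(2m+4)\epsilon+o(1).$$
Apply Lemma 1, and let $\epsilon\to0$ and $\kappa\to\infty$. ∎

### A.4 Proof of Theorem 4

Let $\Pr_p$ be the law of a subset of $[m]$ that contains each element independently with probability $p$. We need a one-sided concentration inequality of Talagrand's type [9], which we prove by his induction.

**Lemma 3.** *Let $\mathcal F\subseteq2^{[m]}$ be nonempty and closed under taking subsets. Put $d(J,\mathcal F)=\min_{S\in\mathcal F}|J\setminus S|$. If $0<p<1$ and $J\sim\Pr_{p/2}$, then $\mathbb E\,2^{d(J,\mathcal F)}\le1/\Pr_p(\mathcal F)$.*

*Proof.* The case $m=0$ is trivial. Let $\mathcal F_0\supseteq\mathcal F_1$ be the sections of $\mathcal F$ in which $m$ is absent and present, with measures $f$ and $fy$. Put $J'=J\setminus\{m\}$. If $m\notin J$, the distance is at most $d(J',\mathcal F_0)$. Otherwise it is at most both $1+d(J',\mathcal F_0)$ and $d(J',\mathcal F_1)$. By induction, with $1/0=\infty$, the expectation is at most
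$$\frac{1-\frac p2+\frac p2\min(2,1/y)}f\le\frac{1+p(1-y)}f\le\frac1{f(1-p(1-y))}=\frac1{\Pr_p(\mathcal F)}.\qquad∎$$

**Part a).** Use $H$ with $K=1$, so that the directions are $[m]$, and take $\gamma$ and $s$ as in A.3. Let $\nu$ choose a uniform center and one independent uniform neighbor in each direction. It is matched with $\mu$ and does not depend on the weights.

Draw $J\sim\Pr_{1/(2q)}$. The *trace* of a coordinate $h$ is $\{j\in J:h_j\ne0\}$. List all $M=D$ coordinates by nondecreasing trace size, and draw independent uniform bits $b_i$. Step 1 of A.3 applies, and the sets $L_j$ are independent of $J$ and the bits.

Let $\mathcal F_j$ consist of all subsets of the zero sets $\{a:h_a=0\}$ for $h\in L_j$. By (3), $\Pr_{1/q}(\mathcal F_j)\ge\gamma$. The trace of $h^{\tau_j}$ has size $d(J,\mathcal F_j)$. By Lemma 3, all $m$ of these traces have size at most $\sqrt m$, except with probability at most $m2^{-\sqrt m}/\gamma$.

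By (3), each $j\in J$ belongs to the trace of $h^{\tau_j}$. Outside the exceptional event, the indices $\tau_j$ therefore take at least $|J|/\sqrt m$ distinct values. The corresponding bits $\sigma_i$ are independent and uniform. By (4), the expected quality is at most
$$\frac{m2^{-\sqrt m}}\gamma+\mathbb E\,2^{-|J|/\sqrt m}+\frac mW+o(1).$$
Since $1-2^{-y}\ge y/2$ on $[0,1]$, the second term is at most $e^{-\sqrt m/(4q)}$. Apply Lemma 1 and let $W,\kappa\to\infty$.

**Part b).** Attach a new leaf $c^*$ to each center $c$ by an edge of weight $2mW^{\ell(c)}/(\alpha-1)$. Use the queries $(c^*;u_1,\dots,u_m)$, and answer each training query by the star at $c$. Every decision contains $cc^*$, so this star has ratio strictly below $\alpha$. It does not depend on the weights.

The samples contain at most $mN$ client edges, each uniform within its direction. Step 1 therefore still applies, with $m/W$ in (4) replaced by $m(\alpha+1)/((\alpha-1)W)$. The rest of the proof is unchanged. ∎

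### A.5 Proof of Theorem 5

The main tool is the following lemma. Part b) is a weighted form of the even-cycle case of Sidorenko's inequality [8].

**Lemma 4.** *For any list of $R$ pairs on $n$ nodes, program (2) has a solution. Its random closed walk is invariant under rotation and satisfies:*

**a)** *$i_1$ is uniform on $[R]$;*

**b)** *$\Pr[i_1,\dots,i_{2t}\in B]\ge(|B|/R)^{2t}$ for every $B\subseteq[R]$;*

**c)** *$i_1$ occurs again with probability at most $11t\,(n^{1+1/t}/R)^{1/5}$.*

*Proof.* Since $\operatorname{tr}Z^{2t}\ge z_i^{2t}$, the feasible set in the closed orthant is compact. So the maximum is attained, necessarily with all $z_i>0$. Rotation invariance is immediate.

For $e_i=\{u,v\}$,
$$\Pr[i_1=i]=2z_i(Z^{2t-1})_{uv}=\frac{z_i}{2t}\,\frac{\partial\operatorname{tr}Z^{2t}}{\partial z_i}.$$
The Lagrange conditions make this independent of $i$, which proves a).

Let $Z_B$ be the matrix formed from the indices in $B$ alone. Hölder's inequality for Schatten norms gives
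$$|B|/R=\operatorname{tr}(Z_BZ^{2t-1})\le(\operatorname{tr}Z_B^{2t})^{1/(2t)}.$$
The probability in b) equals $\operatorname{tr}Z_B^{2t}$, so b) follows.

For c), let $\pi_u=(Z^{2t})_{uu}$ be the probability of starting at $u$. Both orientations of the first edge are equally likely, so $\pi_u=\deg(u)/(2R)$ by a). Take an orthonormal eigenbasis $(f_l)$ of $Z$, with eigenvalues $\xi_l$. For $0\le a\le2t$, Jensen's inequality gives $\sum_l|\xi_l|^af_l(u)^2\le\pi_u^{a/(2t)}$. By Cauchy–Schwarz,
$$|(Z^a)_{uv}|\le(\pi_u\pi_v)^{a/(4t)}.$$

Write $e_i=\{u,v\}$ with $\pi_u\ge\pi_v$. A walk that starts with $i$ and repeats it is described by the position of a repeat, two orientations, and two walks of total length $2t-2$ with ends in $\{u,v\}$. Hence
$$\Pr[i\text{ occurs again}\mid i_1=i]\le8tR\,z_i^2\,\pi_u^{1-1/t}.\tag{7}$$

Put $\epsilon=(n^{1+1/t}/R)^{1/5}$. We may assume that $\epsilon\le1$. Call $i$ *good* if $\pi_v\ge\epsilon/n$ and $z_i\sqrt{\pi_u\pi_v}\le1/(\epsilon R)$. By the degree formula, the first condition fails for at most $2\epsilon R$ indices. The operator norm of $Z$ is at most $1$ and $\sqrt\pi$ is a unit vector, so $\sum_iz_i\sqrt{\pi_u\pi_v}\le1$. Thus the second condition fails for at most $\epsilon R$ indices. For good $i$, the right side of (7) is at most
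$$\frac{8t}{\epsilon^2R\,\pi_u^{1/t}\pi_v}\le\frac{8t\,n^{1+1/t}}{\epsilon^4R}=8t\epsilon.$$
The total probability is at most $(8t+3)\epsilon\le11t\epsilon$. ∎

**Analysis of Algorithm 1.** Say that an inserted pair $e$ *succeeds* if no pair on its walk has optimal cost greater than $\mathrm{opt}(e)$. Let $p(e)$ be the probability of success, over the batch and the coins.

If $e\sim\mu$, the list is iid and independent of the position of $e$. By Lemma 4a), the walk then has the unconditioned law of Lemma 4. For any set $B$ of pairs,
$$\mu(B)^{2t}\le\Pr[\text{all pairs on the walk lie in }B]\le2t\,\mathbb E_{e\sim\mu}[\mathbf 1_B(e)\,p(e)].$$
The first inequality follows from Lemma 4b) and Jensen's inequality. The second follows from rotation invariance, since some pair on the walk has the largest cost.

Taking $B=\{e:p(e)\le y\}$ yields $\mu(B)\le(2ty)^{1/(2t-1)}$. Integrating this tail bound gives
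$$\mathbb E_\mu\ln(1/p)\le\ln(2t)+2t-1\le3t.$$
Given the test query, the $m$ batches and walks are independent. Since $\mu$ and $\nu$ are matched, all $m$ pairs succeed with probability
$$\mathbb E_{x\sim\nu}\prod_{j=1}^mp(x_0,x_j)\ge\exp\Bigl(\sum_j\mathbb E\ln p(x_0,x_j)\Bigr)=\exp\bigl(m\,\mathbb E_\mu\ln p\bigr)\ge e^{-3tm}.$$
By matching and Lemma 4c), some inserted index repeats with probability $o(1)$, uniformly over instances. If all pairs succeed and no inserted index repeats, the output connects $x$ and weighs at most
$$(2t-1)\sum_j\mathrm{opt}(x_0,x_j)\le(2t-1)m\cdot\mathrm{opt}(x).$$
Since $(2t-1)m\le e^{tm}$, the expected quality is at least $e^{-4tm}-o(1)$.

**The case $N=\omega(n^2)$.** A pair drawn from $\mu$ is unsampled with probability $\sum_e\mu(e)(1-\mu(e))^N\le n^2/N$. With probability $1-o(1)$, all pairs $(x_0,x_j)$ have therefore been sampled. The union of their paths has quality at least $1/m$.

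Conversely, let $H$ be a unit-weight star with center $x_0$ and leaves $x_1,\dots,x_m$, and join consecutive leaves by edges of weight $\epsilon$. Use the single tree query $(x_0;x_1,\dots,x_m)$. Only the spokes are sampled, so a restricted learner pays $m$, while the optimum is at most $1+m\epsilon$. Apply Lemma 1, and let $\epsilon\to0$ and $\kappa\to\infty$. ∎
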